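\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\Con}{Con}
\DeclareMathOperator{\Lie}{Lie}
\def\E{\mathcal{E}}
\def\U{\mathcal{U}}
\def\Reg{\mathcal{R}}
\def\R{\mathbb{R}}
\def\dd{\mathrm{d}}
\def\eps{\varepsilon}
\def\ra{\rightarrow}
\def\leqs{\leqslant}
\def\geqs{\geqslant}

\title{\LARGE \bf Continuous Motion Planning Criteria for Regular Affine Systems With Drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the control steering an affine system with drift on $\R^n$ can be chosen continuously in the endpoints. The vector fields are smooth and complete, the controls are unconstrained, and the final time is free. When the control Lie algebra has constant codimension 1, we prove that such a choice exists if and only if the drift points to both sides of every leaf. This condition is also equivalent to the homotopy lifting property of the endpoint maps on nonsingular controls, and its convex hull form is sufficient in every codimension. Necessity comes from an action of Thompson's group $F$ on the crossings of a trajectory with a leaf. Global controllability is strictly weaker: we construct controllable systems without continuous planners, smooth on $\R^3$ and analytic on $\R^6$.
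\end{abstract}

\section{Introduction}\label{S1}

Once an affine control system
\begin{align}\label{sys}
\dot{x}(t)=f|_{x(t)}+\sum_{i=1}^{m}u^i(t)g_i|_{x(t)}
\end{align}
is known to be globally controllable, the next task is to produce the steering controls. Throughout, the state space $M$ is diffeomorphic to $\R^n$, the fields $f,g_1,\dots,g_m$ are smooth and complete, and a control is a pair $\zeta=(T,u)$ with $T>0$ and $u\in L^2([0,T],\R^m)$. The set $\U$ of controls carries the distance $|T-T'|+\|u-u'\|_{L^2}$, inputs being extended by zero. Let $\E_p(\zeta)$ be the endpoint of the trajectory issued from $p$, when it exists, and put $\U(p,q):=\E_p^{-1}(q)$. A \emph{continuous planner} is a continuous map
$$
\sigma:M\times M\ra\U,\qquad \sigma(p,q)\in\U(p,q).
$$
Continuous planning was studied by Farber \cite{fa} for unconstrained motion, where $\R^n$ presents no obstruction, and in \cite{gfs} for directed spaces.

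The homotopy continuation method (HCM) \cite{su,ch} depends on the same kind of continuity. It moves the target along a path $c$ and deforms a control according to the path-lifting equation (PLE)
\begin{align}\label{ple}
D\E_p|_{\zeta(s)}\,\zeta'(s)=c'(s).
\end{align}
The method works in the open set $\Reg_p$ of \emph{nonsingular} controls, those at which $D\E_p$ is onto. We write $\Reg(p,q):=\Reg_p\cap\U(p,q)$. Global solutions of (\ref{ple}) have been obtained under strong bracket-generating assumptions \cite{su,ch,jzc}, and through estimates on the Gramian along the solution \cite{cjt}.

On the topological side, the endpoint map is a fibration, for suitable topologies, when the $g_i$ alone are bracket-generating \cite{sa,dr,bl}. There is a similar result for half-spaces of velocities bounded by a step-2 distribution \cite{cms}. Homotopy classes of trajectories were studied in \cite{cks}. The fibration theorems do not cover the case where $G:=\Lie\{g_i\}$ is tangent to a foliation of positive codimension, so that only the drift moves the state from leaf to leaf.

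Ji, Zhang and Cheng \cite{jzc} studied the controllability of such systems through the condition
\begin{align}\label{S}
0\in\Int\Con\{G_*f(x),G|_x\},\quad\forall x\in M,
\end{align}
where $G_*f(x)$ consists of the values of the drift shifted to $x$ along the leaf. Condition (\ref{S}) is sufficient for global controllability \cite[Theorem 6.1]{chs}, and it is stated in \cite{jzc} to be necessary in codimension 1 when no leaf is locally dense. The HCM is treated there under assumptions that force codimension 0. This suggests a question that we have not found in the literature: which of these systems can be steered \emph{continuously}?

In this article we answer it in codimension 1. We show that (\ref{S}) is equivalent to the existence of a continuous planner, to the homotopy lifting property of the maps $\E_p:\Reg_p\ra M$ together with their surjectivity, and to the contractibility of all $\Reg(p,q)$ (Theorem \ref{main}). Only constant rank of $G$ is assumed, and sufficiency holds in every codimension (Theorem \ref{suff}). We then show that (\ref{S}) is \emph{not} necessary for controllability, even if all leaves are embedded, so the necessity statement of \cite{jzc} needs a stronger hypothesis, such as closed leaves. In a second example every single path can be lifted, but no continuous planner exists. A third example, analytic and of codimension 3, also rules out global stabilization by continuous time-varying feedback.

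\section{Sufficient Conditions for Continuous Planning: Arbitrary Codimension}\label{S2}

We identify $M$ with $\R^n$ and assume:
\begin{enumerate}
\item[\bf (A1)] $\dim G|_x$ does not depend on $x$.
\end{enumerate}
The integral manifolds of $G$ are then the leaves of a foliation, whose codimension is called the codimension of the system. The set $G_*f(x)$ in (\ref{S}) consists of the vectors $\phi_*(f|_y)$, where $\phi$ is a composition of flows of fields tangent to the leaves and $\phi(y)=x$. The symbol $\Con$ denotes the convex hull.

Rescaling time turns (\ref{sys}) into $\dot x=Tf+\sum v^ig_i$ on $[0,1]$ and identifies $\U$ homeomorphically with $(0,\infty)\times L^2([0,1],\R^m)$. In these coordinates $(p,\zeta)\mapsto\E_p(\zeta)$ is smooth on an open domain. We write $\gamma_\zeta:[0,1]\ra M$ for the rescaled trajectory, $\zeta_{[a,b]}$ for the piece of $\zeta$ between times $aT$ and $bT$, and $\alpha*\beta$ for $\alpha$ followed by $\beta$. Concatenation is associative and continuous, also when a factor shrinks to the empty control.

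\begin{lemma}\label{sing}
A concatenation with a nonsingular piece is nonsingular. A piecewise constant control is nonsingular if its endpoint is a submersive function of the durations of its pieces.
\end{lemma}
\begin{proof}
For a singular control there is a nonzero solution $\lambda$ of the adjoint equation with $\langle\lambda,g_j\rangle\equiv0$ for all $j$ and $\int\langle\lambda,f\rangle\dd t=0$. Differentiate the first identities, multiply by $u^j$ and sum. By antisymmetry, $\sum u^j\langle\lambda,[f,g_j]\rangle=0$, which says that $\langle\lambda,f\rangle$ is constant. Thus $\lambda$ annihilates $f,g_1,\dots,g_m$ at all times. Every piece is therefore singular, and the final covector annihilates all derivatives with respect to durations.
\end{proof}

\begin{lemma}\label{corr}
There are a continuous function $\delta(p,\zeta)>0$ and a map $\kappa_p(\zeta,y)\in\Reg(p,y)$, defined for $\zeta\in\Reg_p$ and $|y-\E_p(\zeta)|<\delta(p,\zeta)$ and smooth in $(p,\zeta,y)$, such that $\kappa_p(\zeta,\E_p(\zeta))=\zeta$. Each $\Reg(p,q)$ is a Hilbert manifold in which smooth controls are dense.
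\end{lemma}
\begin{proof}
Let $P$ be the Moore--Penrose inverse of $D\E_p$. Define $\kappa_p(\zeta,y)$ as the value at time 1 of the solution of $\xi'=P(\xi)(y-\E_p(\zeta))$, $\xi(0)=\zeta$. Its domain is open and contains the set $y=\E_p(\zeta)$, so a partition of unity gives $\delta$. For density, choose $n$ smooth variations whose images under $D\E_p|_\zeta$ are independent. By the implicit function theorem, they correct the endpoint of any close smooth approximation of $\zeta$.
\end{proof}

In particular, a continuous lift in $\Reg_p$ of a smooth path $c$ yields a solution of (\ref{ple}) with the same initial value. One approximates the lift by a smooth path $\xi$ with that initial value and takes $\kappa_p(\xi(s),c(s))$.

A \emph{word} $W$ is a finite sequence of letters $(h,t)$, with $h\in\{f,\pm g_1,\dots,\pm g_m\}$ and length $t\geqs0$. Let $\Phi_W$ be the map obtained by following the corresponding flows in order. For $\eps>0$ we realize $W$ by a control $W^\eps$. The letter $(f,t)$ becomes $u=0$ during time $t$. The letter $(\pm g_i,t)$ becomes $u^i=\pm1/\eps$, the other inputs being zero, during time $\eps t$. The flow $\Phi^\eps_W$ of this control is obtained from $\Phi_W$ by replacing $\pm g_i$ with $\pm g_i+\eps f$. On compact sets of points and lengths it is therefore defined for small $\eps$ and smooth up to $\eps=0$, as is its inverse.

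\begin{lemma}\label{word}
Assume {\bf (A1)} and (\ref{S}). For each $x_0$ there are a closed ball $U$ centered at $x_0$ and words $W(\theta,t)$, $\theta\in[0,1]$, $t\in\R^N_{\geqs0}$, with a fixed sequence of fields and with lengths linear in $(\theta,t)$, such that:
\begin{enumerate}
\item $\Phi_{W(\theta,0)}$ is the identity;
\item $t\mapsto\Phi_{W(1,t)}(x_0)$ is a submersion at $0$;
\item $\Phi_{W(1,t(x,y))}(x)=y$ for a continuous map $t:U\times U\ra\R^N_{\geqs0}$ with $|t(x,y)|=O(|x-y|^{1/2})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal G$ be the group generated by the flows of the $g_i$. By the orbit theorem \cite{as}, the vectors $(\phi_*g_i)|_{x_0}$, $\phi\in\mathcal G$, span $G|_{x_0}$. Modulo $G$, a shift of $f$ is its transport by linear holonomy, and so depends only on the homotopy class of a path in the leaf. By the Chow--Rashevskii theorem, applied in small balls of the leaf, each class contains a concatenation of integral curves of the $\pm g_i$. Hence (\ref{S}) provides fields
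$$
Y_j=(\phi_j)_*h_j,\quad \phi_j\in\mathcal G,\quad h_j\in\{f,\pm g_i\},
$$
$j=1,\dots,N$, whose nonnegative combinations fill $T_{x_0}M$.

Write $\phi_j=\Phi_{w_j}$ for a word $w_j$ without $f$. Let $\theta w_j$ be this word with its lengths multiplied by $\theta$, and let $\overline{\theta w_j}$ be its reversal with opposite signs. Define $W(\theta,t)$ as the concatenation of the words $\overline{\theta w_j}\,(h_j,t_j)\,\theta w_j$. Then 1) holds. So does 2), since
$$
\Psi(t,x):=\Phi_{W(1,t)}(x)=e^{t_NY_N}\cdots e^{t_1Y_1}(x).
$$
This formula makes sense for all real $t$. The implicit function theorem gives a smooth map $\tau(t,x,y)$ near $(0,x_0,x_0)$ with $\Psi(t+\tau,x)=y$ and $|\tau|=O(|y-\Psi(t,x)|)$. Near $x_0$ there is a smooth vector $a(x)$ with positive entries such that $\sum a_j(x)Y_j|_x=0$. Put $r=|x-y|^{1/2}$. Then $\Psi(ra(x),x)=y+O(r^2)$, so
$$
t(x,y):=ra(x)+\tau(ra(x),x,y)=ra(x)+O(r^2)
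$$
has nonnegative entries if $U$ is small.
\end{proof}

Lifts are built in \cite{sa,dr,bl} by appending short words. Our words make long excursions in the leaves, like the loops in \cite{sm} and in convex integration \cite{gr}. The error that they create is absorbed by the nonsingular control in front of them.

\begin{theorem}\label{suff}
Assume {\bf (A1)} and (\ref{S}). Then:
\begin{enumerate}
\item each $\E_p:\Reg_p\ra M$ is a surjective Hurewicz fibration, that is, it is onto and has the homotopy lifting property for all spaces;
\item each $\Reg(p,q)$ is contractible;
\item the system has a continuous planner.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $U$, $W$, $t$ from Lemma \ref{word}. For $x,y\in U$ and small $\eps>0$ put
$$
V:=W\big(\min\{1,|x-y|/\eps\},\,t(x,y)\big),\quad z:=(\Phi_V^\eps)^{-1}(y).
$$
Uniformly in $x$ and $y$, we have $z=\Phi_V^{-1}(y)+O(\eps)$. If $|x-y|\geqs\eps$, then $\Phi_V^{-1}(y)=x$. Otherwise $t(x,y)=O(\sqrt\eps)$, and part 1) of the lemma gives $\Phi_V^{-1}(y)=x+O(\sqrt\eps)$. So there are constants $A,\eps_0>0$ such that $|z-x|\leqs A\sqrt\eps$ for $\eps\leqs\eps_0$.

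For $\zeta\in\Reg_p$ with $x:=\E_p(\zeta)\in U$, and for $y\in U$, take $\eps=\min\{\eps_0,(\delta(p,\zeta)/2A)^2\}$ and set
$$
\Lambda(\zeta,y):=\kappa_p(\zeta,z)*V^\eps .
$$
This control is continuous in $(\zeta,y)$, and it lies in $\Reg(p,y)$ by Lemma \ref{sing}. For $y=x$ all lengths in $V$ vanish, so $\Lambda(\zeta,x)=\zeta$. Thus $s\mapsto\Lambda(\zeta,c(s))$ lifts every path $c$ in $U$ starting at $x$, continuously in $(\zeta,c)$. A map to a manifold that is a fibration over each member of an open cover is a fibration \cite{hu}. This proves 1), once we know that $\Reg_p\neq\varnothing$.

Now apply Lemma \ref{word} at $x_0=p$. If $\eps$ and the entries of $t$ are small and positive, then $\alpha:=W(1,t)^\eps$ is nonsingular, by part 2) of that lemma and Lemma \ref{sing}. Moving the arguments of $W$ from $(0,0)$ to $(1,0)$ and then to $(1,t)$ gives a path $\alpha_s$ from the empty control to $\alpha$, with $\E_p(\alpha_s)=p+O(\eps+|t|)$.

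Let $K\subset\Reg_p$ be compact. For $\eps$ and $t$ small enough, each $\zeta\in K$ is defined and nonsingular from each point $\E_p(\alpha_s)$. The homotopy $\alpha_s*\zeta$, followed by $\alpha*\zeta_{[0,1-s]}$, contracts $K$ to $\alpha$ within $\Reg_p$. Hence $\Reg_p$ is weakly contractible. By the exact sequence of the fibration, so is $\Reg(p,q)$. A weakly contractible metrizable Hilbert manifold is contractible \cite{pa}, which proves 2).

Lifting a contraction of $M$ gives a continuous family $\sigma^+(q)\in\U(0,q)$. The system with drift $-f$ also satisfies (\ref{S}), so time reversal gives a continuous family $\sigma^-(p)\in\U(p,0)$. Then $\sigma^-(p)*\sigma^+(q)$ is a continuous planner.
\end{proof}

\begin{remark}
Singular controls must be excluded in 1). The system $\dot y=u$, $\dot z=y^2-y^4$ satisfies (\ref{S}). From the origin, controls close to $(T,0)$ keep $|y|<1$ and cannot decrease $z$.
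\end{remark}

\section{Necessary and Sufficient Conditions for Continuous Planning: Codimension 1}\label{S3}

Suppose that the $g_i$ are tangent to a smooth foliation of codimension 1. Until Theorem \ref{main} we do not require $G$ to span its tangent spaces. As $M$ is simply connected, the foliation is defined by a nowhere vanishing 1-form $\omega$.

\begin{definition}
A leaf $L$ is \emph{one-way} if $\omega(f)$ does not take both signs on $L$. A \emph{crossing} of a trajectory $\gamma$ is a connected component of $\gamma^{-1}(L)$. The set of crossings is denoted by $C(\gamma)$, or by $C(\zeta)$ if $\gamma=\gamma_\zeta$.
\end{definition}

Fix a one-way leaf $L$, say with $\omega(f)\geqs0$ on $L$. The leaf may be dense, and a trajectory may have infinitely many crossings, some of them tangential. Nevertheless, deformations neither create nor destroy crossings. For a continuous family of trajectories $\gamma_k:[0,1]\ra M$, $k\in K$, call a choice of crossings $c_k\in C(\gamma_k)$ a \emph{branch} if $\{(k,t)\mid t\in c_k\}$ is closed.

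\begin{lemma}\label{cross}
Let $K$ be a compact interval or square, and suppose that no $\gamma_k$ starts or ends on $L$. Then every crossing of every $\gamma_k$ belongs to exactly one branch.
\end{lemma}
\begin{proof}
Fix $k_0\in K$. Choose $0=t_0<\dots<t_N=1$ and foliation charts $B_l\cong\R^{n-1}\times\R$ containing $\gamma_{k_0}([t_{l-1},t_l])$. Take transverse coordinates $y_l$ such that $\dd y_l$ is a positive multiple of $\omega$. A germ of increasing diffeomorphism of $\R$ extends to a global diffeomorphism. Changing $y_2,y_3,\dots$ in turn, we may thus assume that $y_{l+1}=y_l$ on a neighbourhood $V_l\subset B_l\cap B_{l+1}$ of $\gamma_{k_0}(t_l)$.

Let $K'$ be a compact convex neighbourhood of $k_0$ in $K$ on which $\gamma_k([t_{l-1},t_l])\subset B_l$ and $\gamma_k(t_l)\in V_l$. The formula
$$
Y_k(t):=y_l(\gamma_k(t)),\quad t\in[t_{l-1},t_l],
$$
defines a continuous function on $K'\times[0,1]$.

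Call $(a,i,j)$, with $a\in\R$ and $1\leqs i\leqs j\leqs N$, a \emph{sheet} if the plaque $\{y_i=a\}$ lies in $L$ and $[i,j]$ is a maximal interval of indices such that $a\in y_l(V_l)$ for $i\leqs l<j$. All the plaques $\{y_l=a\}$, $i\leqs l\leqs j$, then lie in $L$. There are countably many sheets, because a leaf meets a chart in countably many plaques.

For a given sheet let $Z_k$ be the zero set of $Y_k-a$ in $[t_{i-1},t_j]$. This function does not vanish at $t_{i-1}$ or $t_j$, by maximality or by the assumption on endpoints. So its signs at these two times do not depend on $k\in K'$. We have $g_1y_l=\dots=g_my_l=0$, and $fy_l\geqs0$ on $\{y_l=a\}$. Hence, for some constant $A$,
$$
\dot Y_k\geqs-A\,|Y_k-a|\quad\text{a.e. on }[t_{i-1},t_j].
$$
By Gronwall's inequality the sign of $Y_k-a$ is nondecreasing in $t$. Therefore $Z_k$ is either empty for all $k\in K'$, or a nonempty compact interval for all $k\in K'$.

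Every time in $\gamma_k^{-1}(L)$ lies in the set $Z_k$ of exactly one sheet. On a crossing, $Y_k$ takes countably many values and is thus constant. So the nonempty sets $Z_k$ are precisely the crossings, and they form branches over $K'$.

Any branch over a compact convex subset of $K'$ divides that subset into countably many disjoint closed sets, according to the sheet. By Sierpi\'nski's theorem, a compact connected metric space has no nontrivial partition of this kind. So the branch follows a single sheet. It follows that the sets $C(\gamma_k)$ form a covering space of $K$ whose sections are the branches. This covering is trivial, since $K$ is simply connected.
\end{proof}

Thus a path of trajectories with endpoints outside $L$ induces a bijection of crossing sets, which depends only on its homotopy class. A loop induces a permutation, its \emph{monodromy}, which is trivial if the loop is freely null-homotopic. If $\alpha$ ends outside $L$, then
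$$
C(\alpha*\beta)=C(\alpha)\sqcup C(\beta),
$$
compatibly with deformations of $\alpha$ and $\beta$ that fix their endpoints.

Recall that Thompson's group $F$ consists of the pairs $(\tau,\tau')$ of finite rooted ordered binary trees with equally many terminal vertices, modulo simultaneous splitting of their $i$-th terminal vertices. The product is $(\tau,\tau')(\tau',\tau'')=(\tau,\tau'')$ \cite{cfp}. That an idempotent gives rise to a homomorphism from $F$ is known from \cite{fh,fl}. The crossings make this homomorphism injective.

\begin{lemma}\label{thom}
Let $p\notin L$, and let $X$ be $\U(p,p)$ or $\Reg(p,p)$. Suppose that $e\in X$ has a crossing and is joined to $e*e$ by a path $\mu$ in $X$. Then $\pi_1(X,e)$ contains a copy of $F$ whose monodromy on $C(e)$ is faithful.
\end{lemma}
\begin{proof}
Build a tree $\tau$ with $l$ terminal vertices by successive splittings, and apply $\mu$ to the corresponding factor at each step. This gives a path $\mu_\tau$ from $e$ to the $l$-fold concatenation of $e$. Splittings of different factors commute up to homotopy, through the square $(r,s)\mapsto\cdots*\mu(r)*\cdots*\mu(s)*\cdots$. So the class of $\mu_\tau$ depends only on $\tau$, and $(\tau,\tau')\mapsto\mu_\tau\mu_{\tau'}^{-1}$ is a well-defined homomorphism $F\ra\pi_1(X,e)$.

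For a terminal vertex $v$ of $\tau$, let $C_v\subset C(e)$ be the set that $\mu_\tau$ carries onto the crossings of the factor at $v$. It depends only on $v$, viewed as a binary word. These sets are nonempty and satisfy $C_v=C_{v0}\sqcup C_{v1}$, so different words give different sets. The monodromy of $\mu_\tau\mu_{\tau'}^{-1}$ maps $C_{v_i}$ onto $C_{v_i'}$, where $v_i$ and $v_i'$ are the $i$-th terminal vertices of $\tau$ and $\tau'$. If it is trivial, then $v_i=v_i'$ for all $i$, and $\tau=\tau'$.
\end{proof}

\begin{proposition}\label{obs}
Let (\ref{sys}) be globally controllable, let $L$ be a one-way leaf, and let $p\notin L$.
\begin{enumerate}
\item There is no continuous $\sigma:M\ra\U$ with $\E_p(\sigma(q))=q$ for all $q$.
\item If $\Reg_p\neq\varnothing$, then either $\Reg(p,p)$ is disconnected or its fundamental group contains $F$.
\item If $\Reg_p\neq\varnothing$, then $\E_p:\Reg_p\ra M$ does not have the homotopy lifting property for the interval $[0,1]$.
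\end{enumerate}
\end{proposition}
\begin{proof}
1) Suppose that $\sigma$ exists and put $e:=\sigma(p)$. We adapt a homotopy from \cite[Theorem 1]{gfs}. For $\zeta\in\U(p,p)$, the controls
\begin{align}\label{hom}
\sigma(\gamma_\zeta(s))*\zeta_{[s,1]},\quad s\in[0,1],
\end{align}
join $e*\zeta$ to $e$ in $\U(p,p)$, continuously in $\zeta$. By controllability some such $\zeta$ passes through $L$, so $C(e)\neq\varnothing$ by Lemma \ref{cross}. Taking $\zeta=e$ joins $e*e$ to $e$. Lemma \ref{thom} now gives a loop $\eta$ at $e$ with nontrivial monodromy. The loop $e*\eta$ also has nontrivial monodromy. But (\ref{hom}) contracts it, a contradiction.

2) Prolong a nonsingular control so that it visits $L$ and returns to $p$. This gives $e\in\Reg(p,p)$ with a crossing. If $\Reg(p,p)$ is connected, Lemma \ref{thom} applies.

3) Suppose that the lifting property holds, and take $e$ as in 2). A square in $M$ can be lifted when the lift is prescribed on one side, or equivalently on three sides. The path $s\mapsto e*e_{[0,s]}$ lifts the null-homotopic loop $\gamma_e$. Lifting a based null-homotopy joins $e$ to $e*e$ in $\Reg(p,p)$. So there is again a loop $\eta$ at $e$ with nontrivial monodromy.

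Lift $(r,s)\mapsto\gamma_e(s)$ to a map $H$ with
$$
H(r,1)=e*\eta(r),\quad H(0,s)=H(1,s)=e*e_{[0,s]}.
$$
Then $H(r,s)*e_{[s,1]}$ is a based homotopy from the loop $H(\cdot,0)*e$ to the loop $e*\eta$. The first loop fixes pointwise the second copy of $C(e)$ in $C(e*e)$, and the second does not. This is a contradiction.
\end{proof}

The following assumption from \cite{jzc} is needed only for the last part of the main theorem.
\begin{enumerate}
\item[\bf (A2)] No leaf is dense in a nonempty open set.
\end{enumerate}

\begin{theorem}\label{main}
For a system (\ref{sys}) of codimension 1 satisfying {\bf (A1)}, the following are equivalent:
\begin{enumerate}
\item condition (\ref{S}) holds, that is, $\omega(f)$ takes both signs on every leaf;
\item there is a continuous planner;
\item each $\E_p:\Reg_p\ra M$ is a surjective Hurewicz fibration;
\item each $\E_p:\Reg_p\ra M$ is onto and has the homotopy lifting property for $[0,1]$;
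\item each $\Reg(p,q)$ is contractible;
\item each $\Reg(p,q)$ is nonempty, connected and simply connected.
\end{enumerate}
Under {\bf (A2)} they are also equivalent to:
\begin{enumerate}
\item[7)] for each $p$, $\Reg_p\neq\varnothing$ and the PLE (\ref{ple}) has a solution $[0,1]\ra\Reg_p$ for every smooth path $c$ and every initial value in $\Reg(p,c(0))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Shifts preserve the sign of $\omega$, so (\ref{S}) says exactly that no leaf is one-way. By Theorem \ref{suff}, 1) implies all the other conditions. Each of these implies global controllability. Proposition \ref{obs} therefore shows that each of 2)--6) implies 1).

Assume 7) and {\bf (A2)}, and let $L$ be one-way. By controllability the open set $\{\omega(f)\neq0\}$ is nonempty, so it contains a point $p\notin\overline L$. The fields $f,g_1,\dots,g_m$ are bracket-generating at $p$. Krener's construction \cite[Ch.~8]{as} gives a piecewise constant control $\alpha$, with trajectory as close to $p$ as we wish, whose endpoint is submersive in the durations. Thus $\alpha\in\Reg(p,q)$ for some $q$, and $C(\alpha)=\varnothing$.

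Take $\beta\in\Reg(q,q)$ with a crossing. By Lemmas \ref{corr} and \ref{cross} we may take $\beta$ smooth. Solving (\ref{ple}) backwards along $\gamma_\beta$ gives $\zeta(s)\in\Reg(p,\gamma_\beta(s))$ with $\zeta(1)=\alpha$. The path $\zeta(s)*\beta_{[s,1]}$ joins $\zeta(0)*\beta$, which has a crossing, to $\alpha$, which has none. This contradicts Lemma \ref{cross}.
\end{proof}

\begin{corollary}\label{ana}
Suppose that a system of codimension 1 satisfies {\bf (A1)} and that its leaves are closed embedded hypersurfaces, as is the case when the $g_i$ are analytic. Then it has a continuous planner if and only if it is globally controllable.
\end{corollary}
\begin{proof}
Here the argument of \cite{jzc} applies: each leaf separates $\R^n$, so a one-way leaf prevents controllability. In the analytic case there is no closed transversal, by Haefliger's theorem \cite{ha}. Each leaf then meets each foliation chart in at most one plaque, and so is closed and embedded.
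\end{proof}

\begin{remark}
In the setting of Proposition \ref{obs}, the HCM cannot be repaired by a better initial guess or a better right inverse. Let $P$ be any locally Lipschitz right inverse of $D\E_p$ on $\Reg_p$, and let $\zeta_0\in\Reg_p$. If the solution of $\zeta'=P(\zeta)(q-\E_p(\zeta_0))$, $\zeta(0)=\zeta_0$, existed on $[0,1]$ for all $q$, its final value would contradict part 1).
\end{remark}

\begin{remark}
Theorem \ref{main} does not extend to codimension 2. The system $\dot x_1=x_2$, $\dot x_2=x_3$, $\dot x_3=u$ has a linear planner. Yet all shifts of $f$ to $x$ have first component $x_2$, so (\ref{S}) fails. This system also contradicts the codimension-2 necessity statement of \cite{jzc}.
\end{remark}

\section{Controllable Systems Without Continuous Planners}\label{S4}

We use foliations of the kind introduced by Hector \cite{he}, who obtained unusual foliations of $\R^3$ by deleting half-lines. Let $h_1,h_2,\dots$ be a finite or infinite sequence of increasing diffeomorphisms of $\R$, where $h_j$ is the identity on an open half-line $J_j$. Put $o_j:=(j,0)$, $\Sigma:=\R^2\setminus\{o_1,o_2,\dots\}$, and
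$$
M_0:=\Sigma\times\R,\qquad M:=M_0\cup\bigcup_j\big(\{o_j\}\times J_j\big).
$$
The open set $M\subset\R^3$ meets each vertical line in a nonempty interval. A smooth section of $M\ra\R^2$ and the flow of a complete positive multiple of $\partial_z$ identify $M$ with $\R^3$.

Fix a smooth nondecreasing function $\chi$ that equals 0 exactly on $(-\infty,-1]$ and equals 1 exactly on $[1,\infty)$. On the half-strip $|x_1-j|<\frac12$, $x_2>0$, put $\theta_j:=\chi\big((x_1-j)(4+1/x_2)\big)$. Over this half-strip use the graphs
$$
z=(1-\theta_j(x))\,a+\theta_j(x)\,h_j(a),\quad a\in\R,
$$
and elsewhere use horizontal planes. The graphs are horizontal unless $|x_1-j|<x_2/(1+4x_2)$ and $z\notin J_j$. We thus obtain a smooth foliation of $M$, defined by a form $\omega=\dd z-a_1\dd x_1-a_2\dd x_2$. Consider the system
\begin{align}\label{ex}
f=\rho\,\partial_z,\quad g_i=\rho\,(\partial_{x_i}+a_i\partial_z),\quad i=1,2,
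\end{align}
where the smooth function $\rho>0$ makes the fields complete. It has codimension 1, all its controls are nonsingular, and every leaf is one-way. By Theorem \ref{main} it has no continuous planner.

Call a smooth path \emph{positive} if $\omega(\dot\gamma)>0$. After reparametrization, positive paths are exactly the trajectories of smooth controls. Over $\Sigma$ the foliation is a flat bundle. The group $\Pi:=\pi_1(\Sigma,0)$ is free on loops $s_j$ around the $o_j$, and $s_j$ acts on the fibre $\R$ by $h_j$.

Given $p,q\in M_0$, join their projections to $0$ by fixed paths in $\Sigma$. Then $p$ and $q$ have heights $a$ and $b$ in the fibre over $0$, and homotopy classes of paths from $p$ to $q$ in $M_0$ correspond to elements $w\in\Pi$. The universal cover of $M_0$ is $\R^2\times\R$, foliated horizontally. Hence:
\begin{enumerate}
\item[\bf (P)] The class $w$ contains a positive path if and only if $wa<b$. Any two such paths are homotopic through positive paths, by linear interpolation in the cover.
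\end{enumerate}
If the $h_j$ have no common fixed point, every orbit of $\Pi$ is unbounded below. Then (\ref{ex}) is globally controllable, since points of $M\setminus M_0$ are joined to and from $M_0$ by short positive paths.

\subsection{An Example With Embedded Leaves}

\begin{theorem}\label{e1}
There is a smooth globally controllable system of codimension 1 on $\R^3$ that satisfies {\bf (A1)} and {\bf (A2)}, has only embedded leaves, and violates (\ref{S}) at every point.
\end{theorem}
\begin{proof}
For $j\geqs1$ let $I_j:=[-j,j]$ and $J_j:=(-\infty,-j)$. Choose $h_j$ supported in $I_j$, with $h_j(z)>z$ in its interior and $h_{j+1}(-j)>j$. There is no common fixed point, so (\ref{ex}) is controllable.

Let $\Gamma_j:=\langle h_1,\dots,h_j\rangle$. The intervals $h_{j+1}^l(I_j)$, $l\in\mathbb Z$, are disjoint. For $z\in I_j$ this gives
\begin{align}\label{orb}
\Gamma_{j+1}z=\bigcup_{l\in\mathbb Z}h_{j+1}^l(\Gamma_jz),
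\end{align}
and by induction $\Pi z\cap I_j=\Gamma_jz$. Given an orbit, take the least $j$ for which it contains a point $z\in I_j$. Then $\Gamma_jz=\{h_j^l(z)\}_{l\in\mathbb Z}$, so by (\ref{orb}) the point $z$ is isolated in its orbit. The corresponding leaf has an isolated plaque. It is therefore embedded, and hence nowhere dense.
\end{proof}

This contradicts the codimension-1 necessity statement of \cite{jzc}. The proof given there uses that leaves separate $\R^n$, which can fail for embedded leaves that are not closed.

\subsection{An Example Where Every Path Lifts}

The next example shows that {\bf (A2)} cannot be dropped from part 7) of Theorem \ref{main}, and that the second alternative in part 2) of Proposition \ref{obs} occurs. Take
\begin{align*}
h_1(z)&=z+\chi(z), & h_2&=h_1-1,\\
h_3(z)&=z+\sqrt2\,\chi(z), & h_4&=h_3-\sqrt2,
\end{align*}
with $J_1=J_3=(-\infty,-1)$ and $J_2=J_4=(1,\infty)$.

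A \emph{meridian} is an element $k=vs_j^{\pm1}v^{-1}\in\Pi$. It fixes the half-line $J(k):=vJ_j$ pointwise. Let $N_a$ be the subgroup generated by the meridians with $a\in J(k)$, so that $vN_av^{-1}=N_{va}$.

The action contains a dense group of translations. Conjugating $s_2$ by them gives, for a dense set of $c$, a meridian with half-line $(c,\infty)$ whose powers push each point below $c$ to $-\infty$. Conjugating $s_1$ gives meridians with half-line $(-\infty,c)$ whose powers push each point above $c$ to $+\infty$.

\begin{lemma}\label{coset}
If $a<b$ and $wa<b$, then $w\in N_bN_a$.
\end{lemma}
\begin{proof}
First let $w$ be a meridian with $J(w)$ unbounded below. Choose a meridian with half-line $(c,\infty)$, where $a<c<\min\{b,w^{-1}b\}$, and a power $k$ of it with $ka\in J(w)$. Then $k$ and $wk^{-1}w^{-1}$ lie in $N_b$, and
$$
w=(wk^{-1}w^{-1}k)(k^{-1}wk)\in N_bN_a.
$$
If $J(w)$ is unbounded above, use a half-line $(-\infty,c)$ with $\max\{a,wa\}<c<b$, and a power $k$ with $kb\in J(w)$. Then
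$$
w=(k^{-1}wk)(k^{-1}w^{-1}kw)\in N_bN_a.
$$

In general write $w=k_r\cdots k_1$ with meridians $k_i$, and put $w_i:=k_i\cdots k_1$, $w_0:=1$. Choose a meridian with half-line $(-\infty,c)$, where $\max\{a,wa\}<c<b$. Take a power $\nu$ of it such that $b':=\nu b$ exceeds every $w_ia$. By the cases already treated,
$$
w_i\in N_{b'}N_{w_{i-1}a}\,w_{i-1}=N_{b'}\,w_{i-1}N_a.
$$
Since $\nu\in N_a$, induction gives $w\in N_{b'}N_a=\nu N_bN_a$. Since also $\nu\in N_{wa}$, we obtain $w=(\nu^{-1}w)(w^{-1}\nu w)\in N_bN_a$.
\end{proof}

\begin{theorem}\label{e2}
For this system on $\R^3$, every $\Reg(p,q)$ is nonempty and connected, and condition 7) of Theorem \ref{main} holds. However, there is no continuous planner, and $\pi_1(\Reg(p,p))$ contains $F$ for every $p$.
\end{theorem}
\begin{proof}
The $h_j$ have no common fixed point, so the sets $\Reg(p,q)$ are nonempty. Let $p,q\in M_0$ have heights $a,b$. The set $M\setminus M_0$ has codimension 2. By Lemma \ref{corr} and general position, each component of $\Reg(p,q)$ contains a control with trajectory in $M_0$. By {\bf (P)}, the class $w$ of this trajectory determines the component.

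Let $\zeta$ have class $w$, and let $k$ be a meridian with $a\in J(k)$. Then $k$ lifts to a loop at $p$ in the leaf. This loop is contractible in the leaf of $M$, because its part around $o_j$ bounds a horizontal disc. Choose a smooth family of loops $\ell_r$ at $p$ in the leaf, going from the constant loop to this one. Write $\dot\ell_r=\sum v_r^ig_i$, so that $\|v_r\|=O(r)$.

Let $\beta_r$ be the control with rescaled equation $\dot x=\eps rf+\sum v_r^ig_i$. Its duration is $\eps r$ and its squared norm is $\|v_r\|^2/(\eps r)$, so it tends to the empty control as $r\ra0$. For small $\eps$ the points $p_r:=\E_p(\beta_r)$ are close to $p$, and
\begin{align}\label{move}
r\mapsto\beta_r*\kappa_{p_r}(\zeta,q)
\end{align}
joins $\zeta$ in $\Reg(p,q)$ to a control of class $wk$. Similarly, if $b\in J(k)$, loops at $q$ give a path $\kappa_p(\zeta,q_r)*\beta_r$ from $\zeta$ to the class $kw$, where $q_r$ is the point that $\beta_r$ steers to $q$.

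So the component depends only on $N_bwN_a$. If $wa<b$ and $w'a<b$, Lemma \ref{coset} gives $w'w^{-1}\in N_bN_{wa}$, that is, $w'\in N_bwN_a$. Hence $\Reg(p,q)$ is connected. If $p\notin M_0$, we reduce to this case by applying (\ref{move}) to two given controls, with $\beta_r$ the initial pieces of a short control leading into $M_0$. The endpoint $q$ is treated in the same way.

Now let $c$ be a smooth path and $\zeta_0\in\Reg(p,c(0))$. Join local lifts given by Lemma \ref{corr} with paths in the fibres. This gives a path $\xi$ in $\Reg_p$ from $\zeta_0$ whose projection follows $c$ with finitely many pauses. Reparametrize $\xi$ to make the pauses so short that $|\E_p(\xi(s))-c(s)|$ is less than the minimum of $\delta$ on the image of $\xi$. Then $\kappa_p(\xi(s),c(s))$ lifts $c$, which proves 7).

The last assertions follow from Proposition \ref{obs}, with $L$ any leaf not containing $p$.
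\end{proof}

\subsection{An Analytic Example}

By Corollary \ref{ana}, analytic examples need higher codimension. The one below also contrasts with Coron's theorem that bracket-generating driftless systems on $\R^n$ are globally stabilizable by time-varying feedback \cite{co}. We say that a feedback $u(t,x)$ \emph{globally stabilizes} $p$ if two conditions hold for the closed-loop solutions starting at time 0. The only solution from $p$ is constant, and the solutions from any compact set exist for all $t\geqs0$ and tend to $p$ uniformly.

\begin{theorem}\label{e3}
There is an analytic globally controllable system on $\R^6$, of codimension 3 and with closed leaves, that has no continuous planner. It has an equilibrium with controllable linearization that no continuous time-varying feedback globally stabilizes.
\end{theorem}
\begin{proof}
Take $(M,\omega)$ from Theorem \ref{e1}, a leaf $L$, and an open ball $B\subset M\setminus\overline L$ with center $x^*$. Put
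$$
\widehat M:=\{(x,v)\in M\times\R^3\mid x\in B\text{ or }\omega_x(v)>0\}.
$$
This open set has nonempty convex fibres over $M$. It therefore has a smooth section, and fibrewise radial expansion from the section identifies it with $M\times\R^3\cong\R^6$. By Whitney's approximation theorem, the identification can be made analytic. Consider on $\widehat M$ the time-rescaled double integrator
$$
\dot x=\rho\,v,\qquad\dot v=\rho\,u,
$$
where the analytic function $\rho>0$ makes the fields complete. Its leaves are the fibres over $M$, and $p=(x^*,0)$ is an equilibrium with controllable linearization.

Any two points of $M$ are joined by a positive path. Since half-spaces are convex, the path can be modified near its ends to have any prescribed velocities with $\omega(v)>0$. Over $B$, any velocity can be changed to or from such a velocity quickly enough that $x$ stays in $B$. So the system is globally controllable.

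The control fields are tangent to the codimension-1 foliation pulled back from $M$, and the preimage $\widehat L$ of $L$ is a one-way leaf. By Proposition \ref{obs} there is no continuous planner.

Suppose that a continuous feedback globally stabilizes $p$. Take $\beta\in\U(p,p)$ passing through $\widehat L$. Choose $T>0$ such that all closed-loop solutions from $\gamma_\beta([0,1])$ lie over $B$ at time $T$. By Kamke's theorem on convergence of solutions, we may replace the feedback by a smooth approximation for which this remains true and the solution from $p$ stays over $B$ on $[0,T]$. Let $\xi_s$ be the control that it generates on $[0,T]$ from $\gamma_\beta(s)$. The controls $\beta_{[0,s]}*\xi_s$ have endpoints outside $\widehat L$. There is no crossing for $s=0$, and there is one for $s=1$. This contradicts Lemma \ref{cross}.
\end{proof}

\section{Conclusion}

For affine systems of constant codimension 1 on $\R^n$, the shift condition (\ref{S}) characterizes continuous motion planning and homotopy lifting on nonsingular controls. It coincides with global controllability when the leaves are closed, and is strictly stronger in general. In higher codimension it remains sufficient, and a one-way leaf of any codimension-1 foliation tangent to the control fields remains an obstruction.

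Our solutions of the PLE are built by appending words, and we do not claim that the solution given by the Moore--Penrose inverse is global under (\ref{S}). We also leave open whether every controllable analytic system of codimension 2 has a continuous planner.

\end{document}
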